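# A Short Stability Proof for Global-Position Tracking in Multi-Domain Bipedal Walking with Transversal Switching and Consistent Reference Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A biped that follows a timed path must recover from the errors produced by impacts and underactuation. Gao, Barhydt, Niezrecki, and Gu stated that sufficiently fast input-output linearizing control makes their hybrid error model of three-domain walking locally Lyapunov stable. That statement is false as written, because its hypotheses allow the zero error to become nonzero. This paper gives a short proof of a corrected statement. We assume phase durations bounded above and below, Lipschitz dynamics, and transversal switching, all uniformly over the steps. For sufficiently fast gains with damping ratios bounded below, we prove that the origin is stable exactly when it is an equilibrium, and that it is then exponentially stable. A small inconsistency in the reference gives an ultimate error bound proportional to that inconsistency. The proof uses the solution of a damped oscillator, Gronwall's inequality, and one scalar recursion. It needs no Lyapunov function and no imported result on hybrid stability or impact timing. Examples show that the equilibrium, transversality, and damping conditions cannot be dropped.*

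## 1 INTRODUCTION

In heel-to-toe walking, each step passes through a full actuation (FA) domain, an underactuation (UA) domain, and an over actuation (OA) domain. Feedback reduces the whole tracking error in the FA and OA domains. The error may grow in the UA domain and at the transitions, whose times depend on the state.

Several studies have used fast continuous-phase convergence to offset such growth. Morris and Grizzle [2] showed that, when convergence to a hybrid invariant manifold is fast enough, the stability of a periodic orbit is decided within that manifold. Ames et al. [3] obtained a corresponding result with rapidly exponentially stabilizing control Lyapunov functions. Saccon et al. [4] treated time-varying references under a transversality condition, extending each piece of the reference beyond its nominal event times. Gu et al. [5] bounded impact-time errors by tracking errors to analyze global-position tracking for fully actuated walking.

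The closest work is that of Gao et al. [1], whose Theorem 1 asserts local Lyapunov stability for three-domain walking. Their argument uses three Lyapunov-like functions, three propositions, timing estimates from earlier papers including [5], and Branicky's multiple Lyapunov theory [6]. It reaches an inequality $V_k\le a+bV_{k-1}$ with $a>0$ and $b<1$, and concludes that $V_k\le V_{k-1}$. This inference requires $V_{k-1}\ge a/(1-b)$, so it fails near the origin. The theorem is in fact false as written (Section 5), and we therefore prove a corrected form of it. The contributions are:

- (a) A self-contained proof of exponential stability when the origin is an equilibrium, under the regularity and transversality assumptions (R1)–(R3) and for sufficiently fast gains with damping ratios bounded below. Only the OA convergence rate has to be large.
- (b) An error bound, from the same proof, for references that are slightly inconsistent with the dynamics.
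- (c) A proof that the origin is unstable for all gains when it is not an equilibrium, and examples showing that the transversality and damping conditions are needed.

The use of fast convergence to dominate impacts comes from [2,3], and the step-by-step composition of bounds appears in [1]. The overlapping time windows follow [4], and our timing inequality is a version of the one in [5]. The simplification lies in following a single scalar and in reading the timing error directly from the switching condition.

Sections 2 and 3 describe the error model and the gains. Section 4 states the stability results, and Section 5 gives the counterexamples. Sections 6 and 7 discuss the scope and conclude. The proofs are in Appendix A.

## 2 HYBRID ERROR MODEL OF THREE-DOMAIN WALKING

This section restates the closed-loop error system of [1, Section 4.1] and lists the properties of it that are used.

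### 2.1 Continuous Phases and Switching

Number the phases $j=1,2,\dots$ in the cyclic order FA, UA, OA. In domain $i\in\{F,U,O\}$ the output error $y$ has at most $n$ components, and input-output linearization gives

$$\ddot y=v:=-K_{p,i}\,y-K_{d,i}\,\dot y, \tag{1}$$

with positive diagonal gain matrices. Put $\xi=(y,\dot y)$. In the FA and OA domains the state is $x=\xi$. In the UA domain it is $x=(\xi,\eta)$, where

$$\dot\eta=f_j(t,x). \tag{2}$$

In [1], $\eta$ consists of the stance-foot pitch and its rate. Our results also apply when $\eta$ is their deviation from a planned motion.

Phase $j$ begins at $T_{j-1}$ and ends at the first time $T_j$ at which a switching function $g_j(t,z)$ vanishes. The state is then reset:

$$x(T_j^+)=\Delta_j\big(T_j,x(T_j^-)\big). \tag{3}$$

In the FA domain $g_j$ is the heel contact force, which depends on the control, and $z:=(x,v)$. In the other two domains $g_j$ is a heel or toe height, and $z:=x$. The touchdown surfaces of [1] also require a downward foot velocity, which is automatic near a transversal planned touchdown.

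The planned switching instants are $\tau_j$. Solutions start in the FA domain at $T_0=\tau_0$ with state $x_0$. The origin is *Lyapunov stable* if for every $\varepsilon>0$ there is a $\delta>0$ such that $\|x_0\|<\delta$ implies $\|x(t)\|<\varepsilon$ along the solution.

### 2.2 Regularity Assumptions

We assume that there are constants $h,H,r>0$ and $L\ge1$ such that the following hold for every $j$, for $t\in[\tau_{j-1}-h,\tau_j+h]$, and for arguments $x,z$ of norm at most $r$.

- **(R1)** The planned durations satisfy $3h\le\tau_j-\tau_{j-1}\le H-2h$.
- **(R2)** The maps $f_j$ and $\Delta_j$ are $L$-Lipschitz in $t$ and in $x$.
- **(R3)** The function $g_j$ is continuous, $|g_j(t,z)-g_j(t,0)|\le L\|z\|$, and
$$\frac{g_j(t,0)}{\tau_j-t}\ge1\qquad(t\ne\tau_j).$$

By decreasing $r$, we also arrange that $Lr<h$.

Assumptions (R1) and (R2) make explicit the uniform durations and Lipschitz bounds used in the appendix of [1]. Assumption (R3) says that the planned motion meets the switching surface only at $\tau_j$ and crosses it at a nonzero rate. Scaling $g_j$ normalizes the lower bound to 1. In [1], transversality is built into the two touchdown surfaces but is not stated for heel liftoff, and timing estimates are imported instead. Here (R3) replaces those estimates.

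### 2.3 Defect of the Reference

Define the *defect*

$$d:=\max\Big\{\sup_j\|\Delta_j(\tau_j,0)\|,\ \ \sup_{j\ \mathrm{UA}}\ \sup_{\tau_{j-1}\le t\le\tau_j}\|f_j(t,0)\|\Big\}. \tag{4}$$

By (R3), a solution that stays at zero switches exactly at the times $\tau_j$. Hence $d=0$ if and only if $x\equiv0$ is a solution, that is, the origin is an equilibrium.

Condition (B2) of [1] bounds the first supremum in (4) by a small offset $\gamma_\Delta$. The second vanishes if $\eta$ is measured from a foot motion that solves the UA dynamics with $\xi=0$. In that case $d\le\gamma_\Delta$.

## 3 CONTROLLER GAINS

This section expresses the gain conditions in terms of closed-loop poles. Each component of (1) has a characteristic polynomial $s^2+k_ds+k_p$. Let $\sigma_i>0$ be the smallest distance from a pole in domain $i$ to the imaginary axis. For a fixed $\zeta\in(0,1]$, we use the following condition.

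- **(G)** All damping ratios $k_d/(2\sqrt{k_p})$ are at least $\zeta$, and $\sigma_F,\sigma_U,\sigma_O\ge1$.

Every choice of positive gains meets the damping bound for some $\zeta$. The role of $\zeta$ is to determine how fast "sufficiently fast" must be.

Conditions (B1) and (B3) of [1] ask that (1) be Hurwitz and that positive-definite quadratic functions satisfy $\dot V_i\le-c_{3i}V_i$ with sufficiently large $c_{3i}$. This inequality forces $\sigma_i\ge c_{3i}/2$. Thus (B3) supplies every lower bound on the rates $\sigma_i$ used below.

## 4 CLOSED-LOOP STABILITY ANALYSIS

This section follows the scalar

$$E_j:=|T_j-\tau_j|+\|x(T_j^+)\|+d,\qquad E_0=\|x_0\|+d, \tag{5}$$

from one switching event to the next.

### 4.1 Continuous-Phase Convergence of the Outputs

High gains can cause large transients, which is the peaking phenomenon [7]. The following two bounds are unaffected by it.

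**Proposition 1 (Output bounds uniform in the gains).** *Under (G), there is a constant $B$, depending only on $n,h,\zeta$, such that every solution of (1) satisfies*

$$\int_0^\infty\|\xi(t)\|\,dt\le B\|\xi(0)\|,\qquad \|(\xi,v)(t)\|\le\frac{B}{\sigma_i}\|\xi(0)\|\quad(t\ge h).$$

**Rationale of proof:** Each component of (1) factors into two first-order equations. See Appendix A.1. ∎

### 4.2 Error Growth across a Phase and Its Jump

**Proposition 2 (One-phase estimate).** *Assume (R1)–(R3) and (G). There is a constant $K\ge1$, depending only on $n,L,h,H,\zeta$, and a constant $P\ge1$, depending also on the gains, with the following property. If $PE_{j-1}<r$, then phase $j$ ends after a time between $h$ and $H$, the bound $\|x(t)\|\le PE_{j-1}$ holds throughout it, and*

$$E_j\le KE_{j-1}\quad\text{in every domain},\qquad E_j\le\frac{K}{\sigma_O}E_{j-1}+2d\quad\text{in the OA domain}. \tag{6}$$

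**Rationale of proof:** Assumption (R3) bounds the timing error by the error just before the switch. Proposition 1 bounds the output part of that error, and Gronwall's inequality bounds $\eta$. See Appendix A.2. ∎

### 4.3 Main Stability Theorem

**Theorem 1 (Closed-loop stability conditions).** *Consider the system (1)–(3) under (R1)–(R3).*

*(i) If $d>0$, the origin is not Lyapunov stable for any gains.*

*(ii) There is a threshold $\sigma_*$, depending only on $n,L,h,H,\zeta$, with the following property. For any gains satisfying (G) and $\sigma_O\ge\sigma_*$, there is a gain-dependent constant $C$ such that every solution with $C(\|x_0\|+d)<r$ exists for all $t\ge\tau_0$ and satisfies*

$$\|x(t)\|\le C\big(2^{-k}\|x_0\|+d\big) \tag{7}$$

*throughout walking step $k+1$, for $k=0,1,\dots$*

*For the gains in (ii), the origin is therefore Lyapunov stable if and only if it is an equilibrium, and in that case it is locally exponentially stable.*

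**Rationale of proof:** Over one step, (6) gives $E_{3k+3}\le(K^3/\sigma_O)E_{3k}+2d$, so $\sigma_*=2K^3$ suffices. See Appendix A.3. ∎

## 5 COUNTEREXAMPLES

This section shows why the statement in [1] has to be amended. The examples are instances of the error model (1)–(3) and are not derived from a particular mechanism. Unless stated otherwise, $\tau_j=j$, $f_j=0$, and $g_j=j-t$. Each reset assigns a value to the first output $y_1$ and sets all other coordinates to zero.

### 5.1 Nonzero Defect

Let every reset be $y_1^+=\gamma_\Delta>0$. Then (R1)–(R3) and (B2) hold, and the gains can be taken to satisfy (B1), (B3), and (G). The solution from $x_0=0$ has norm $\gamma_\Delta$ just after $t=1$. The origin is thus unstable, however small the offset and however high the gains.

The same obstruction applies to the robot model. Its solution from the origin jumps to $\Delta_1(\tau_1,0)$, which (B2) allows to be nonzero. Moreover, the stance-foot pitch is not constant if the heel actually lifts. If $\eta$ contains the pitch itself, as in [1], it cannot remain zero. Stability of such a gait is possible only when $\eta$ is measured from the planned foot motion.

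### 5.2 Nontransversal Liftoff

Take $K_p=\sigma^2I$ and $K_d=2\sigma I$. In the FA phases use $g_j=(j-t)^3+y_1$ and the reset $y_1^+=t-j$. In the other phases use $y_1^+=y_1$. Then $d=0$, and of (R1)–(R3) only the transversality inequality fails.

After time $s$ in a phase, $y_1$ has been multiplied by the positive decreasing function $\varphi(s)=(1+\sigma s)e^{-\sigma s}$. A step starting from $y_1=a\in(0,1/27)$ has a liftoff delay $\delta\in(0,1/3)$ with $\delta^3=a\varphi(1+\delta)$. The next step starts from

$$a'=\delta\,\varphi(1-\delta)\varphi(1)\ge\varphi(1)^2\varphi(2)^{1/3}a^{1/3}.$$

Hence $a'\ge2a$ for all sufficiently small $a$, and the origin is unstable for every $\sigma$.

### 5.3 Vanishing Damping Ratio

Take $K_d=2\sigma I$ and $K_p=(\sigma^2+\omega^2)I$, with $\omega\in\pi/2+2\pi\mathbb N$ and $\omega>e^\sigma$. Let every reset be $y_1^+=\dot y_1$. Then (R1)–(R3) hold and $d=0$. The function $V=\omega^2\|y\|^2+\|\dot y+\sigma y\|^2$ satisfies $\dot V=-2\sigma V$, so the rate in (B3) can be arbitrarily high. Nevertheless, starting from $\dot y_1=0$, each phase and its reset multiply $|y_1|$ by

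$$\frac{\sigma^2+\omega^2}{\omega}\,e^{-\sigma}>1.$$

The threshold $\sigma_*$ therefore cannot be independent of $\zeta$.

## 6 DISCUSSION

Theorem 1 requires neither a periodic reference nor stable internal dynamics. The condition $\sigma_O\ge\sigma_*$ can always be met, because the OA gains do not enter $f_j$, $g_j$, or $\Delta_j$. If $f_j$ depends on the UA gains through the torque, then $L$ does too, and those gains are fixed first. If $L$ is independent of the gains, one threshold serves for all gains satisfying (G). This covers the use of equal high gains in the three domains.

The result has several limitations. The threshold is conservative, and we do not claim that it certifies the numerical gains simulated in [1]. The admissible initial error and defect may shrink as the gains grow. Like the theorem in [1], the result concerns the error model, in which resets and switching surfaces are determined by time and the error state. Torque saturation and model uncertainty are not treated.

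## 7 CONCLUSION

Under (R1)–(R3), and for sufficiently fast gains with damping ratios bounded below, the stability asserted in [1] holds exactly when the reference has zero defect. It is then exponential, and a sufficiently small defect gives the bound (7). Both conclusions follow from one scalar recursion, in which the contraction of the OA phase outweighs the bounded growth over the rest of the step.

## Appendix A: Proofs of the Propositions and Theorem 1

### A.1 Proof of Proposition 1

Consider one component of (1), with $|y(0)|,|\dot y(0)|\le1$. Call its poles $-\lambda$ and $-\mu$, ordered so that $b:=\operatorname{Re}\mu\ge a:=\operatorname{Re}\lambda\ge\sigma_i\ge1$. Whether the poles are real or complex, (G) gives $|\lambda|\le a/\zeta$ and $|\mu|\le b/\zeta$. With $w:=\dot y+\lambda y$, the equation becomes

$$\dot w=-\mu w,\qquad\dot y=-\lambda y+w.$$

Write $\lesssim$ for an inequality up to a factor depending only on $\zeta$. Solving these equations in turn, and using $\ddot y=-\mu w-\lambda\dot y$, gives

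$$|w|\lesssim ae^{-bt},\qquad |y|\lesssim(1+at)e^{-at}\lesssim e^{-at/2},$$

$$|\dot y|\lesssim ae^{-at/2},\qquad|\ddot y|\lesssim b^2e^{-bt}+a^2e^{-at/2}.$$

Hence $\int_0^\infty(|y|+|\dot y|)\,dt\lesssim1$. For $t\ge h$,

$$|y|+|\dot y|+|\ddot y|\lesssim\sup_{s\ge\sigma_i}s^2e^{-sh/2}\le\frac1{\sigma_i}\sup_{s>0}s^3e^{-sh/2}.$$

Linearity and summation over at most $n$ components give both claims. ∎

### A.2 Proof of Proposition 2

Write $E=E_{j-1}$. Since (1) is Hurwitz, there is a gain-dependent $M$ with $\|(\xi,v)(t)\|\le M\|\xi(0)\|$ for $t\ge0$ in all three domains. Set

$$G:=(1+LH+2L^2B)e^{2L^2H},\qquad P:=M+G,\qquad K:=3L^2(B+G)+2.$$

At the start of the phase, $\|z\|\le PE<r$ and $|T_{j-1}-\tau_{j-1}|\le E<h$. By (R1) and (R3), initially $g_j\ge2h-Lr>0$. Follow the solution until the first time at which $g_j=0$, or $\|z\|=r$, or $t=\tau_j+h$. This takes at most time $H$. We exclude the last two events and then estimate the jump.

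**Bounding the delay:** Up to this time $g_j(t,z(t))\ge0$. For $t>\tau_j$, (R3) therefore gives

$$t-\tau_j\le-g_j(t,0)\le L\|z(t)\|\le Lr<h. \tag{8}$$

So the time $\tau_j+h$ is not reached.

**Bounding the state:** In the FA and OA domains, $\|z\|\le ME$. In the UA domain $z=x$, and by (8) the distance from $t$ to $[\tau_{j-1},\tau_j]$ is at most $|T_{j-1}-\tau_{j-1}|+L\|x(t)\|$. Thus (4) and (R2) give

$$\|\dot\eta\|\le d+L|T_{j-1}-\tau_{j-1}|+(L^2+L)\|x\|\le LE+2L^2\big(\|\xi\|+\|\eta\|\big).$$

Integrating and using the first bound of Proposition 1,

$$\|\eta(t)\|\le(1+LH+2L^2B)E+2L^2\int_{T_{j-1}}^t\|\eta(s)\|\,ds.$$

Gronwall's inequality states that a continuous $u$ with $u(t)\le\alpha+\beta\int_{t_0}^tu$, where $\beta\ge0$, satisfies $u(t)\le\alpha e^{\beta(t-t_0)}$. It yields $\|\eta\|\le GE$. In every domain, then, $\|z\|\le PE<r$, and the phase ends with $g_j=0$.

**Bounding the jump:** Put $z^-=z(T_j^-)$. Since $g_j(T_j,z^-)=0$, (R3) gives

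$$|T_j-\tau_j|\le|g_j(T_j,0)|\le L\|z^-\|<h.$$

By (R1), the phase has lasted at least $h$. By (4) and (R2), $\|x(T_j^+)\|\le d+L|T_j-\tau_j|+L\|z^-\|$. Therefore

$$E_j\le3L^2\|z^-\|+2d.$$

The second bound of Proposition 1 and $\|\eta\|\le GE$ give $\|z^-\|\le(B+G)E$ in every domain, and $\|z^-\|\le BE/\sigma_O$ in the OA domain. Since $d\le E$, both inequalities in (6) follow. ∎

### A.3 Proof of Theorem 1

(i) If the origin is stable, the solution from $x_0=0$ has norm less than every $\varepsilon>0$. It is identically zero, so $d=0$ by Section 2.3.

(ii) Put $\sigma_*:=2K^3$ and $C:=4PK^2$. We show by induction that the solution completes $k$ steps and that

$$E_{3k}\le2^{-k}\|x_0\|+4d. \tag{9}$$

This holds for $k=0$. If it holds for $k$, then

$$PK^2E_{3k}\le C\big(2^{-k}\|x_0\|+d\big)<r.$$

Proposition 2 now applies to the next three phases in turn, since their starting values of $E$ are at most $E_{3k}$, $KE_{3k}$, and $K^2E_{3k}$. It gives (7) throughout step $k+1$, and

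$$E_{3k+3}\le\frac{K^3}{\sigma_O}E_{3k}+2d\le\tfrac12E_{3k}+2d,$$

which implies (9) for $k+1$.

Each step lasts between $3h$ and $3H$, so the solution exists for all $t\ge\tau_0$. When $d=0$, (7) yields

$$\|x(t)\|\le2C\,2^{-(t-\tau_0)/(3H)}\|x_0\|\qquad\text{whenever }\|x_0\|<r/C.$$

This is local exponential stability, and it implies Lyapunov stability. ∎
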